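\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic,cite,indentfirst}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\hgt}{\operatorname{ht}}
\begin{document}
\title{Comprehend Low-Dimensional DeepWalk as Graph Partitioning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
DeepWalk \cite{perozzi} embeds the nodes of a graph by training the Skip-Gram model \cite{mikolov} on random walks. Yang and Liu \cite{yang} showed that, with softmax and an unrestricted dimension, it factorizes the logarithm $M$ of an averaged transition matrix. We determine what its objective measures when the dimension is fixed and the window is long compared with the dimension. On any large graph, any such embedding can be rounded to a partition that cuts few edges and carries as much information as the embedding, to leading order. On graphs of bounded degree the converse holds in three dimensions. For polynomially bounded vectors this gives an exact limit formula for the optimum of DeepWalk in terms of partitions alone. On bounded-degree expanders, where no good partition exists, reaching half the value of $M$ takes a dimension exponential in the window size, until that dimension becomes a power of the number of nodes. No random model of the graph is assumed.
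\end{abstract}

\section{Notation}

The network $G=(V,E)$ is simple, connected and undirected, with $n\ge3$ nodes. Its random walk has transition matrix $A$ and stationary distribution $\pi(v)=\deg(v)/2|E|$. The ball of radius $r$ around $v$ is $B(v,r)$. If all degrees are at most $\Delta$, then $|B(v,r)|\le\Delta^{r+1}$. Logarithms are natural, and $\ell=\max_v\log(1/\pi(v))\le2\log n$.

For window size $t$, put $P=(A+A^2+\dots+A^t)/t$. A node-context pair $(v,c)$ has probability $\pi(v)P_{vc}$, as in the ideal sampling method of \cite{yang}. In other words, we draw $v$ from $\pi$, draw a uniform \emph{lag} $r\in\{1,\dots,t\}$, and walk $r$ steps to $c$.

An embedding consists of node vectors $x_v\in\R^d$ and context vectors $y_c\in\R^d$. Its softmax model and its \emph{gain} are
$$q(c|v)=\frac{e^{x_v\cdot y_c}}{Z_v},\qquad Z_v=\sum_{c'}e^{x_v\cdot y_{c'}},\qquad g=\E\log\frac{q(c|v)}{\pi(c)}.$$
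The DeepWalk objective per pair is $g-H(\pi)$, where $H$ is entropy, so DeepWalk maximizes $g$. Let $\Gamma_d(t)$ be the supremum of $g$ in dimension $d$. Factorizing $M_{vc}=\log P_{vc}$ corresponds to the unrestricted value $\Gamma_\infty(t)=\E\log(P_{vc}/\pi(c))\le\log n$.

For a partition $\cS$ of $V$, let $\cS(v)$ be the part containing $v$, and let $\cut(\cS)$ be the fraction of edges joining different parts. Define
$$H(\cS)=\sum_v\pi(v)\log\frac1{\pi(\cS(v))},\qquad
\Phi(s)=\max_{\cS}\sum_{v:\,B(v,s)\subseteq\cS(v)}\pi(v)\log\frac1{\pi(\cS(v))}.$$
Thus $H(\cS)$ is the information in a community label, and $\Phi(s)$ counts this information only at nodes that lie deep inside their communities.

Finally, $\xi(N)=(1+\log^*N)2^{\log^*N}$, where $\log^*N$ is the number of times $\log_2$ must be applied to $N$ to reach a value at most $1$. The function $\xi$ grows more slowly than every iterated logarithm. The letter $C$ denotes a sufficiently large absolute constant. We want to express $\Gamma_d(t)$ through partitions of $G$.

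\section{Proof}

The factorization results of Levy and Goldberg \cite{levy}, Yang and Liu \cite{yang} and Qiu et al.\ \cite{qiu} take $d$ so large that all inner products can be chosen separately. We drop this assumption and prove four theorems. The first holds for all graphs and all vectors, however long.

\begin{theorem}\label{general}
Let $d\ge1$, $0<\epsilon<1$, $n\ge n_0(d,\epsilon)$ and $t\ge Cd^2\xi(n)/\epsilon^2$. Every $d$-dimensional embedding with gain $g$ can be rounded to a partition $\cS$ with
$$\cut(\cS)\le\epsilon,\qquad H(\cS)\ge g-\epsilon\log n.$$
\end{theorem}

For bounded degree the comparison goes both ways, and the loss $\epsilon\log n$ becomes a factor $1+\epsilon$.

\begin{theorem}\label{bounded}
Let $G$ have maximum degree $\Delta$, and let $d\ge3$, $s\ge1$ and $0<\epsilon<1$. If $t\ge C(\Delta\log\Delta)d^2\xi(n)s/\epsilon$, then
$$\Phi(t)\le\Gamma_3(t)\le\Gamma_d(t)\le(1+\epsilon)\Phi(s)+Cdt\log\Delta.$$
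\end{theorem}

Write $\Gamma_d^\tau(t)$ for the best gain when all coordinates have absolute value at most $n^\tau$. Under this restriction the factor $\xi(n)$ disappears, and we obtain an identity.

\begin{theorem}\label{limit}
For every sequence of graphs of bounded degree with $n\to\infty$, and all fixed $d\ge3$ and $\tau\ge3$,
$$\lim_{t\to\infty}\limsup_{n\to\infty}\frac{\Gamma_d^\tau(t)}{\log n}
=h:=\lim_{\epsilon\to0}\limsup_{n\to\infty}\max_{\cut(\cS)\le\epsilon}\frac{H(\cS)}{\log n}.$$
\end{theorem}

The last theorem allows the dimension to be much larger than the window.

\begin{theorem}\label{expander}
\emph{(a)} Suppose that all eigenvalues of $A$ other than $1$ have absolute value at most $\lambda$, where $0<\lambda<1$. Then for all $d$ and $t$,
$$\Gamma_d(t)\le\frac{C\log(d+2)}{(1-\lambda)t}\log n.$$
\emph{(b)} If $G$ has maximum degree $\Delta$, $n\ge n_0(\Delta)$ and $(t\log n)^4\le d\le n$, then
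$$\Gamma_d(t)\ge\frac{\min(t,\log d)}{Ct\log\Delta}\log n.$$
\end{theorem}

The plan for the first three theorems is as follows. The context vectors near a node span a convex body, which grows with the radius. We replace these bodies by boxes so that neighboring nodes usually receive exactly the same box. Nodes with the same box form a community. We then show that softmax can extract little information beyond the identity of the box.

\subsection{Rounding Numbers}

In this subsection and the next, balls are taken in an arbitrary graph on $V$, which need not be connected. Fix an integer $s\ge1$. A random function on $V$ is \emph{$\delta$-stable} if, for each $v$, it is constant on $B(v,s)$ with probability at least $1-\delta$. We always take $0<\delta\le1$.

The first lemma adapts to graphs the recursion on common prefixes that Beimel, Nissim and Stemmer \cite{bns} and Bun et al.\ \cite{bnsv} developed for finding an interior point privately.

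\begin{lemma}\label{numbers}
For all $N,s,\delta$ there is an integer $T\ge0$ with $T+2s\le25\xi(N)s/\delta$ such that the following holds. For every $a:V\to\R$ with at most $N$ values, there is a $\delta$-stable function $\hat a$ that always satisfies
\begin{equation}\label{sandwich}
a(v)\le\hat a(v)\le\max_{B(v,T)}a\qquad\text{for all }v.
\end{equation}
\end{lemma}

\begin{proof}
Relabel the values, in order, by consecutive integers starting at $0$. All outputs will be integers, so the relabeling can be undone. Fix an integer $m\ge1$ and put
$$N_0=3,\quad N_{i+1}=2^{N_i-1},\qquad T_0=ms,\quad T_{i+1}=2\bigl(T_i+(m+1)s\bigr).$$
We show by induction that, for values in $\{0,\dots,N_i-1\}$, some $\frac{4(i+1)}m$-stable function satisfies \eqref{sandwich} with $T=T_i$.

For $i=0$, choose $j$ uniformly from $\{1,\dots,m\}$ and put $\hat a(v)=\max_{B(v,js)}a$. On $B(v,s)$, this function lies between the maxima of $a$ on $B(v,(j-1)s)$ and on $B(v,(j+1)s)$. The maximum increases at most twice as the radius grows. Hence these two bounds differ for at most four choices of $j$.

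Now let the values lie in $\{0,\dots,N_{i+1}-1\}$. Put $U=T_i+(m+1)s$ and $a'(v)=\max_{B(v,U)}a$. Let $I(v,r)$ be the smallest interval containing the values of $a'$ on $B(v,r)$. Every point of $I(v,U)$ lies between $a(v)$ and $\max_{B(v,2U)}a$, so it suffices to choose $\hat a(v)\in I(v,U)$.

Let $b(v)\in\{0,\dots,N_i-1\}$ be the least $b$ for which $\lfloor a'/2^b\rfloor$ is constant on $B(v,s)$. Apply the induction hypothesis to obtain $\hat b$. With $J=2^{\hat b(v)}\lfloor a'(v)/2^{\hat b(v)}\rfloor$, define the candidates
$$\mathcal A(v)=\begin{cases}\{J\}&\text{if }\hat b(v)=0,\\
\{J,\ J+2^{\hat b(v)-1},\ J+2^{\hat b(v)}\}&\text{otherwise.}\end{cases}$$
If $\hat b$ is constant on $B(v,s)$, then so is $\mathcal A$, because $\hat b(v)\ge b(v)$.

The set $\mathcal A(v)$ always meets $I(v,T_i+s)$. This is clear when $\hat b(v)=0$. Otherwise some $w\in B(v,T_i)$ has $b(w)\ge\hat b(v)$, so $\lfloor a'/2^{\hat b(v)-1}\rfloor$ is not constant on $B(v,T_i+s)$. The interval then contains $a'(v)$ and a point outside its dyadic block $[z,z+2^{\hat b(v)-1})$. It therefore contains an endpoint of this block, and both endpoints are candidates.

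Choose a fresh uniform $j\in\{1,\dots,m\}$ and put
$$\hat a(v)=\min\bigl(\mathcal A(v)\cap I(v,T_i+(j+1)s)\bigr).$$
If $\mathcal A$ is constant on $B(v,s)$, then $\hat a$ is constant there unless
$$\mathcal A(v)\cap I(v,T_i+js)\ne\mathcal A(v)\cap I(v,T_i+(j+2)s).$$
An increasing sequence of nonempty subsets of $\mathcal A(v)$ changes at most twice. So this happens for at most four choices of $j$, which completes the induction.

Take $i=\log^*N$ and $m=\lceil4(i+1)/\delta\rceil$. Since $N_{i+1}-2\ge2^{N_i-2}$, we have $N_i\ge N$. Also $T_i+4ms\le5\cdot2^ims\le25\xi(N)s/\delta$.
\end{proof}

\subsection{Rounding Convex Bodies}

A \emph{body} is a compact convex subset of $\R^k$ that is symmetric about $0$ and has nonempty interior. The \emph{box} of an ordered basis $e_1,\dots,e_k$ is $\{\sum_i\alpha_ie_i:|\alpha_i|\le1\}$. We identify $\R^j$ with the first $j$ coordinates of $\R^k$, and define the heights $\hgt_j(L)=\max\{z_j:z\in L\cap\R^j\}$.

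A family of bodies $L_v^r$, with $v\in V$ and $0\le r\le R$, is \emph{nested} if
$$L_w^r\subseteq L_v^{r+1}\qquad\text{for all }w\in B(v,1)\text{ and }r<R.$$
It has \emph{at most $N$ scales} if, for each $j$ and each $r<R$, some set of $N$ numbers meets all the intervals $[\hgt_j(L_v^r),\hgt_j(L_v^{r+1})]$, $v\in V$. Every nested family has at most $n$ scales.

The next lemma uses the familiar shifted grid \cite{hm}, one dimension at a time. Lang and Schlichenmaier \cite{ls} construct related covers of symmetric spaces and buildings at a prescribed scale. Here no scale is prescribed: the bodies may grow arbitrarily fast, at rates that depend on the node and on the direction.

\begin{lemma}\label{bodies}
Suppose that a nested family has at most $N$ scales and $R\ge50k^2\xi(N)s/\delta$. Then there is a $\delta$-stable assignment of ordered bases to the nodes whose boxes $\Pi_v$ always satisfy
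$$L_v^0\subseteq\Pi_v\subseteq KL_v^R,\qquad K=(19k^2/\delta)^k.$$
\end{lemma}

\begin{proof}
Take $T$ from Lemma~\ref{numbers} with failure probability $\delta/2k$. Put $Q=8k^2/\delta$ and $r_j=(k-j)(T+2s)$, so that $r_0\le R$. For $j=0,\dots,k$ we construct a $(j\delta/k)$-stable assignment of bases of $\R^j$ whose boxes satisfy
\begin{equation}\label{induction}
L_v^{r_j}\cap\R^j\subseteq\Pi_v\subseteq(2Q+3)^jL_v^R.
\end{equation}
The case $j=0$ is trivial, and the case $j=k$ proves the lemma.

Suppose that step $j-1$ gave node $v$ the basis $e_1,\dots,e_{j-1}$, with box $\Pi'_v$. Write $r=r_j$. Choose numbers $a(v)\in[\hgt_j(L_v^r),\hgt_j(L_v^{r+1})]$ taking at most $N$ values, and round them by Lemma~\ref{numbers}. Nesting gives
$$0<\hgt_j(L_v^r)\le\hat a(v)\le\hgt_j(L_v^{r+T+1}).$$
We can therefore choose $u_v\in L_v^{r+T+1}\cap\R^j$ with $j$-th coordinate $\hat a(v)$. Write $u_v=(\sum_{i<j}\alpha_ie_i,\ \hat a(v))$.

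Draw fresh independent uniform numbers $\theta_i\in[0,1]$, shared by all nodes. Round each $\alpha_i$ down to the grid $Q(\mathbb Z+\theta_i)$, and call the resulting vector $\hat u_v$. Then $u_v-\hat u_v\in Q\Pi'_v$. The new basis at $v$ is
$$(Q+2)e_1,\ \dots,\ (Q+2)e_{j-1},\ \hat u_v.$$

To check \eqref{induction}, let $z\in L_v^r\cap\R^j$. Its $j$-th coordinate is $\gamma\hat a(v)$ with $|\gamma|\le1$. Hence
$$z-\gamma u_v\in2L_v^{r+T+1}\cap\R^{j-1}\subseteq2\Pi'_v.$$
It follows that $z-\gamma\hat u_v\in(Q+2)\Pi'_v$, so $z\in\Pi_v$. In the other direction,
$$\Pi_v\subseteq[-1,1]u_v+(2Q+2)\Pi'_v\subseteq(2Q+3)^jL_v^R.$$

To check stability, suppose that $\hat a$ and the old basis are constant on $B(v,s)$. For every $w\in B(v,s)$,
$$u_w-u_v\in2L_v^{r+T+1+s}\cap\R^{j-1}\subseteq2\Pi'_v.$$
Thus each $\alpha_i$ stays in an interval of length $4$ on this ball. The grids miss all these intervals except with probability at most $4k/Q=\delta/2k$, and then the new basis is constant on the ball. Together with the rounding of $a$, this step adds at most $\delta/k$ to the failure probability.
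\end{proof}

\subsection{Softmax}

Fix an embedding with gain $g$ and put $k=d+2$. The score $f(v,c)=\log(q(c|v)/\pi(c))$ equals $X_v\cdot Y_c$, where
$$X_v=(x_v,\,-\log Z_v,\,1),\qquad Y_c=(y_c,\,1,\,-\log\pi(c)).$$
It satisfies
\begin{equation}\label{normal}
\sum_c\pi(c)e^{f(v,c)}=1,\qquad\text{and hence}\qquad f(v,c)\le\log\frac1{\pi(c)}.
\end{equation}
Whenever $\sum_cP_{vc}f(v,c)<0$, replace $X_v$ by $0$. This preserves \eqref{normal} and does not decrease $\E f$. With $f_+=\max(f,0)$, put $F_v=\sum_cP_{vc}f_+(v,c)$ and $F=\E f_+$. We now have
\begin{equation}\label{basic}
g\le F\le\log n,\qquad \sum_cP_{vc}|f(v,c)|\le2F_v.
\end{equation}
Fix $\zeta>0$ with $\zeta|X_v|\le1$ for all $v$, where $|\cdot|$ is the Euclidean norm.

\begin{lemma}\label{score}
In Lemma~\ref{bodies}, suppose that $Y_c\in L_c^0$ for all $c$. Fix any outcome of the rounding, and let $\cS$ group together the nodes that receive the same basis. For every integer $W\ge1$ there is a function $\eta\ge0$ with $\sum_c\pi(c)\eta(c)\le k\log W$ such that, for all $v$ and $c$,
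\begin{equation}\label{key}
f_+(v,c)\le\log\frac1{\pi(\cS(c))}+\eta(c)+\frac{2K}W\max_{z\in L_c^R}X_v\cdot z.
\end{equation}
\end{lemma}

\begin{proof}
Divide each box into $W^k$ congruent cells. Let $\mathcal C(c)$ consist of the nodes $c'\in\cS(c)$ for which $Y_{c'}$ lies in the same cell as $Y_c$. Put $\eta(c)=\log(\pi(\cS(c))/\pi(\mathcal C(c)))$. The mean of $\eta$ is the conditional entropy of the cell given the part, which is at most $k\log W$.

Let $\theta\ge0$ be the last term of \eqref{key}. For $c'\in\mathcal C(c)$ we have $Y_c-Y_{c'}\in\frac2W\Pi_c\subseteq\frac{2K}WL_c^R$, so $f(v,c')\ge f(v,c)-\theta$. By \eqref{normal}, $\pi(\mathcal C(c))e^{f(v,c)-\theta}\le1$. This bounds $f$ by the right side of \eqref{key}, which is nonnegative.
\end{proof}

\subsection{General Graphs}

\begin{proof}[Proof of Theorem~\ref{general}]
Put $s=1$, $\delta=\epsilon/2$, $R=\lceil50k^2\xi(n)/\delta\rceil$ and $\kappa=2kR/\delta$. The hypothesis gives $t\ge R/\delta$. Define norms on $\R^k$ by
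$$\nu_c^r(X)=\zeta|X|+\sum_{j=0}^r\sum_w(A^j)_{cw}|X\cdot Y_w|.$$
They satisfy $\nu_c^r\le\nu_c^{r+1}$ and $\sum_wA_{cw}\nu_w^r\le\nu_c^{r+1}$.

We first turn this average comparison into a comparison along most edges. Take an Auerbach basis of $\nu_c^{r+1}$, that is, unit vectors $e_1,\dots,e_k$ for this norm with the largest determinant. By Cramer's rule, every coordinate of $X$ in this basis has absolute value at most $\nu_c^{r+1}(X)$. Therefore
$$\sum_wA_{cw}\sup_{X\ne0}\frac{\nu_w^r(X)}{\nu_c^{r+1}(X)}\le\sum_wA_{cw}\sum_i\nu_w^r(e_i)\le k.$$
Delete the edge $\{c,w\}$ if $\nu_w^r\le\kappa\nu_c^{r+1}$ fails for some $r<R$ in either orientation. The weights $\pi(c)A_{cw}$ are uniform on oriented edges. By Markov's inequality, the deleted fraction is at most $2kR/\kappa=\delta$.

Let $L_c^r$ be the body with support function $\kappa^r\nu_c^r$. These bodies are nested along the remaining graph, and $Y_c\in L_c^0$. Lemma~\ref{bodies} cuts each remaining edge with probability at most $\delta$. Fix an outcome for which $\cut(\cS)\le2\delta=\epsilon$ in $G$.

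Now draw a node-context pair in $G$, with lag $r$. If $r\le t-R$, then $R$ further steps stay within the window. By \eqref{basic},
$$\E\bigl[\mathbf 1_{r\le t-R}\,\nu_c^R(X_v)\bigr]\le1+(R+1)\E|f|\le2(R+1)(1+\log n).$$
Apply \eqref{key} to these lags with $W=\lceil4K\kappa^R(R+1)(1+\log n)\rceil$. Its last term contributes at most $1$. For each of the other $R$ lags, $c$ has distribution $\pi$, so \eqref{normal} bounds the mean of $f_+$ by $\log n$. Thus
$$g\le F\le H(\cS)+k\log W+1+\delta\log n.$$
For fixed $d$ and $\epsilon$ we have $k\log W+1=O(\log\log n)$, which is at most $\delta\log n$ for large $n$.
\end{proof}

\subsection{Bounded Degree}

Chanpuriya et al.\ \cite{cmst} represented disjoint cliques in rank three by placing the cliques at separate points. The lower bound below uses the same idea.

\begin{proof}[Proof of Theorem~\ref{bounded}]
Take a partition attaining $\Phi(t)$, and give its parts distinct, equally spaced points $z_S$ on the unit circle. Put $y_c=(z_{\cS(c)},\log\pi(c))$. Put $x_v=(bz_{\cS(v)},1)$ if $B(v,t)\subseteq\cS(v)$, and $x_v=(0,0,1)$ otherwise. Nodes of the second kind have score $0$. Distinct points have inner product at most $1-8/n^2$, so all contexts of a node of the first kind satisfy
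\begin{equation}\label{circle}
\frac{q(c|v)}{\pi(c)}\ge\frac1{\pi(\cS(v))+e^{-8b/n^2}}.
\end{equation}
Letting $b\to\infty$ gives $\Gamma_3(t)\ge\Phi(t)$. Adding zero coordinates gives $\Gamma_d(t)\ge\Gamma_3(t)$.

For the upper bound, put $\delta=\epsilon/6$ and $R=\lceil50k^2\xi(n)s/\delta\rceil$. The hypothesis gives $t\ge12R\Delta\log\Delta$. Apply Lemma~\ref{bodies} in $G$ to the nested bodies
\begin{equation}\label{hull}
L_c^r=\operatorname{conv}\{\pm Y_w:w\in B(c,r)\}+\{z:|z|\le\zeta\}.
\end{equation}
Call a pair $(v,c)$ \emph{near} if its distance is at most $t-R$, and let $p$ be the probability that a pair is not near.

Every $w\in B(v,t)$ has $P_{vw}\ge1/(t\Delta^t)$, so $|f(v,w)|\le2t\Delta^tF_v$ by \eqref{basic}. Take $W=\lceil4Kt\Delta^t/\delta\rceil$. For a near pair $B(c,R)\subseteq B(v,t)$, and \eqref{key} becomes
\begin{equation}\label{near}
f_+(v,c)\le\log\frac1{\pi(\cS(c))}+\eta(c)+\delta(F_v+1).
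\end{equation}
Multiply by the indicator of $B(c,s)\subseteq\cS(c)$, which has probability at least $1-\delta$ for each $c$. Averaging over the pair and the rounding gives
\begin{equation}\label{average}
(1-\delta)(F-p\ell)\le\Phi(s)+k\log W+\delta(F+1).
\end{equation}

To bound $p$, continue the walk to $t$ steps and group its steps into $\lfloor t/2\rfloor$ consecutive pairs. Let $m$ count the pairs whose second step undoes the first. Given the past, each pair does so with probability at least $1/\Delta$. The whole walk stays within distance $t-2m+1$ of its start, so $(v,c)$ is near unless $m\le R/2$. Markov's inequality for $2^{-m}$ gives
\begin{equation}\label{far}
p\le2^{R/2}\Bigl(1-\frac1{2\Delta}\Bigr)^{\lfloor t/2\rfloor}\le2^{R/2}e^{-t/(6\Delta)}\le\Delta^{-R}\le\delta\Delta^{-2s-2}.
\end{equation}

Next take a maximal set of nodes at pairwise distances greater than $2s$. It has at least $n/\Delta^{2s+1}$ nodes, each of mass at least $1/(n\Delta)$. Their balls of radius $s$ are disjoint, and each has mass at most $\Delta^{s+2}/n$. Using these balls as parts, and using $\ell\le\log(n\Delta)$, we get
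$$\Phi(s)\ge\Delta^{-2s-2}\bigl(\ell-(s+3)\log\Delta\bigr).$$
Thus $p\ell\le\delta\Phi(s)+(s+3)\log\Delta$, and \eqref{average} yields
$$(1-2\delta)F\le(1+\delta)\Phi(s)+k\log W+1+(s+3)\log\Delta.$$
Since $t\ge k^2s/\delta$, the last three terms are $O(kt\log\Delta)$. Finally, $g\le F$ and $(1+\delta)/(1-2\delta)\le1+\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{limit}]
Let $\Delta$ bound the degrees. If $\cut(\cS)\le\epsilon$, then the nodes within distance $t$ of an endpoint of a cut edge have mass at most $\epsilon\Delta^{t+2}$. Taking $b=n^3$ in \eqref{circle} gives
$$\Gamma_d^\tau(t)\ge\Phi(t)-o(1)\ge H(\cS)-\epsilon\Delta^{t+2}\ell-o(1).$$
Let $n\to\infty$ and then $\epsilon\to0$. This shows that $\limsup_n\Gamma_d^\tau(t)/\log n\ge h$ for every $t$.

For the other direction, fix $\delta$ and put $s=1$. For large $n$, all $|X_v|$ and $|Y_c|$ are at most $n^{3\tau}$. Take $\zeta=n^{-3\tau}$. All heights of the bodies \eqref{hull} then lie in $[n^{-3\tau},2n^{3\tau}]$.

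Fix $\gamma>0$ and multiply $L_c^r$ by $n^{\gamma r}$. The family remains nested. Each interval between consecutive heights now contains an integer power of $n^\gamma$. For given $j$ and $r$, the least such power takes at most $N=\lceil7\tau/\gamma\rceil+2$ values as $c$ varies. So the family has at most $N$ scales, and we may take $R=\lceil50k^2\xi(N)/\delta\rceil$, which does not depend on $n$. Since $\gamma\xi(N)\to0$ as $\gamma\to0$, we can choose $\gamma$ with $kR\gamma\le\delta$.

Fix any $t\ge12R\Delta\log\Delta$ and an outcome of the rounding with $\cut(\cS)\le\delta$. Inequality \eqref{near} holds for near pairs with $W=\lceil4Kt\Delta^tn^{\gamma R}/\delta\rceil$, and \eqref{far} gives $p\le\delta$. Therefore
$$g\le H(\cS)+k\log W+\delta(F+1)+\delta\ell\le H(\cS)+3\delta\log n+O(1),$$
where the last term depends on neither $n$ nor the embedding. Divide by $\log n$, and let $n\to\infty$, $t\to\infty$ and $\delta\to0$ in this order.
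\end{proof}

\subsection{Expanders}

Forster \cite{forster} bounded sign-rank by rescaling vectors and then applying a spectral estimate. We follow this pattern, but a bound on likelihood needs a rescaling that leaves most vectors unchanged. Cohen et al.\ \cite[Theorem 2]{cohen} provide one. For any vectors $a_c\in\R^k$ and numbers $u_c>0$, they find weights $\omega(c)\in[0,1]$ such that $\sum_{\omega(c)\ne1}u_c\le k$ and the row $\omega(c)a_c$ has leverage score at most $u_c$. The latter means that
$$\bigl(\omega(c)a_c\cdot X\bigr)^2\le u_c\sum_w\bigl(\omega(w)a_w\cdot X\bigr)^2\qquad\text{for all }X.$$

\begin{proof}[Proof of Theorem~\ref{expander}]
(a) Fix a lag $r$ with $k\lambda^r\le1$ and put $\delta=(k\lambda^r)^{2/3}$. Apply the result above with $a_c=\sqrt{\pi(c)}\,Y_c$ and $u_c=k\pi(c)/\delta$. Then $\pi(\omega\ne1)\le\delta$. Let $\mathcal U$ be the space of functions $c\mapsto\omega(c)X\cdot Y_c$. With norms taken under $\pi$, every $\phi\in\mathcal U$ satisfies $\|\phi\|_\infty\le\sqrt{k/\delta}\,\|\phi\|_2$. Since $\|\phi\|_2^2\le\|\phi\|_\infty\|\phi\|_1$, it also satisfies $\|\phi\|_2\le\sqrt{k/\delta}\,\|\phi\|_1$.

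The function $\phi_v(c)=\omega(c)(\ell-f(v,c))$ is nonnegative. It belongs to $\mathcal U$ because $Y_c$ has a constant coordinate. By \eqref{normal},
$$\sum_{\omega(c)=1}\pi(c)f(v,c)\le\sum_{\omega(c)=1}\pi(c)\bigl(e^{f(v,c)}-1\bigr)\le\delta,$$
so $\|\phi_v\|_1\ge\ell-\delta(\ell+1)$.

Take an orthonormal basis $\psi_i$ of $\mathcal U$ and put
$$\rho(v)=\Bigl(\sum_i\bigl((A^r\psi_i)(v)-\E_\pi\psi_i\bigr)^2\Bigr)^{1/2}.$$
The spectral assumption gives $\E_\pi\rho^2\le k\lambda^{2r}$. By Cauchy--Schwarz, $(A^r\phi_v)(v)\ge\|\phi_v\|_1-\rho(v)\|\phi_v\|_2$. The left side is also nonnegative, so
\begin{align*}
\ell-\sum_c(A^r)_{vc}f(v,c)&\ge(A^r\phi_v)(v)\ge\|\phi_v\|_1\bigl(1-\sqrt{k/\delta}\,\rho(v)\bigr)_+\\
&\ge\ell-\ell\sqrt{k/\delta}\,\rho(v)-\delta(\ell+1).
\end{align*}
Averaging over $v$ shows that the mean score at lag $r$ is at most
$$\ell k\lambda^r/\sqrt\delta+\delta(\ell+1)\le3\ell(k\lambda^r)^{2/3}.$$
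Use this bound for $r>(\log k)/(1-\lambda)$, and use the bound $\ell$ for smaller lags. Summing the geometric series gives $tg\le\ell(\log k+5)/(1-\lambda)$.

(b) Put $r=\min\bigl(t,\lfloor\log d/(2\log\Delta)\rfloor-1\bigr)$, so that $|B(v,r)|\le\sqrt d$. For large $n$ we have $r\ge\min(t,\log d)/(4\log\Delta)$. Draw independent uniform vectors $\sigma_c\in\{\pm(d-1)^{-1/2}\}^{d-1}$, and put
$$y_c=(\sigma_c,\log\pi(c)),\qquad x_v=\Bigl(\frac{\log n}4\sum_{w\in B(v,r)}\sigma_w,\ 1\Bigr).$$
The sum of $\sigma_w\cdot\sigma_c$ over $w\in B(v,r)\setminus\{c\}$ is $1/(d-1)$ times a sum of at most $(d-1)\sqrt d$ independent signs. By Hoeffding's inequality and a union bound, some choice of the vectors satisfies, for all $v$ and $c$,
$$\Bigl|x_v\cdot y_c-\log\pi(c)-\frac{\log n}4\mathbf 1_{c\in B(v,r)}\Bigr|\le\theta:=\frac{C(\log n)^{3/2}}{d^{1/4}}\le\frac{C\sqrt{\log n}}t.$$
As $\pi(B(v,r))\le\Delta n^{-1/2}$, we have $\log Z_v\le\theta+\Delta n^{-1/4}\le\theta+\Delta/t$. The context lies in $B(v,r)$ with probability at least $r/t$. Thus, for large $n$,
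$$g\ge\frac{r\log n}{4t}-2\theta-\frac\Delta t\ge\frac{r\log n}{5t}.$$
This proves the claim.
\end{proof}

\section{Discussion}

The partitions above are built from the given embedding, which need not be optimal. Algorithm~\ref{alg} collects the steps for a graph of bounded degree.

\begin{algorithm}
\caption{Rounding a DeepWalk embedding to a partition}\label{alg}
\begin{algorithmic}
\STATE Form the bodies $L_c^r$ of \eqref{hull} from the context vectors.
\FOR{$j=1,\dots,d+2$}
\STATE Round the $j$-th heights by Lemma~\ref{numbers}.
\STATE At each node, choose a vector of the rounded height as in Lemma~\ref{bodies}.
\STATE Move it to the shifted grid of the current basis.
\STATE Scale the current basis by $Q+2$ and append this vector.
\ENDFOR
\STATE Put two nodes in the same community if their bases are equal.
\end{algorithmic}
\end{algorithm}

Theorem~\ref{general} has a direct reading in terms of the perplexity $e^{H(\pi)-g}$. On a regular graph, $e^{H(\pi)-H(\cS)}$ is the geometric mean of $|\cS(v)|$ over the nodes. So if DeepWalk reaches perplexity $n^\alpha$, then deleting an $\epsilon$ fraction of the edges leaves communities whose mean size, in this sense, is at most $n^{\alpha+\epsilon}$.

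The matrix $M$ gives no such conclusion. Every graph of maximum degree $\Delta$ has $\Gamma_\infty(t)\ge\log n-(t+2)\log\Delta$. With unrestricted embeddings, the left side of Theorem~\ref{limit} would therefore always equal $1$. In fixed dimension it equals $h$, which depends on the graphs. For planar graphs of bounded degree, $h=1$ by the separator theorem \cite{lt}. For expanders, a partition with cut $\epsilon$ keeps all but $O(\epsilon)$ of the mass in one part, so $h=0$. For the Cartesian product of an expander on $n^\alpha$ nodes with a cycle, the same observation in each copy of the expander gives $h\le1-\alpha$, and cutting the cycle into long arcs gives equality. In the limit of Theorem~\ref{limit}, DeepWalk attains the value of $M$ exactly when $h=1$, and three dimensions then suffice.

Theorem~\ref{expander} says how large the dimension in \cite{yang} must be on expanders. Fix $\Delta$ and $\lambda$, let $n$ be large, and let $t\le n^{1/5}$. Part (b) with $d=n$, together with part (a), shows that
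$$\Gamma_d(t)\ge\tfrac12\Gamma_\infty(t)\quad\Longrightarrow\quad d+2\ge e^{\Omega(\min(t,\log n))}.$$
This is tight up to the constant in the exponent, by the interpolation method of \cite{afr,cmst}. Give the contexts distinct real labels $z_c$. For each $v$, interpolate $\log P_{vc}$ on the support of the row by a polynomial in $z_c$, and subtract a large multiple of $\prod_{w:P_{vw}>0}(z_c-z_w)^2$. This approaches $\Gamma_\infty(t)$ in dimension $2\Delta^{t+1}+1$, and dimension $n$ always suffices.

Earlier results connect DeepWalk to communities by assuming a block model and studying its recovery \cite{zhang,harker,kojaku}, or connect it to the Laplacian by sending the window to infinity on a fixed graph \cite{infinite}. Our direction is the reverse: the communities are deduced from the likelihood. Arora, Barak and Steurer \cite{abs} find small sets of low expansion from walks that remain concentrated for many steps. Our windows may be so short that the walk is concentrated on every graph of bounded degree, and the partition comes from the dimension of the embedding.

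On the side of lower bounds, Seshadhri et al.\ \cite{sssg} proved that positive semidefinite embeddings need large dimension to produce sparse graphs with many triangles. Chanpuriya et al.\ \cite{cmst} removed this obstruction by using separate node and context vectors. Theorem~\ref{expander} allows separate vectors of any length, and shows that a long window creates a new obstruction. Stolman et al.\ \cite{stolman} study the representation and stability of blocks under softmax, and Zucchet et al.\ \cite{zucchet} study the dimension needed to represent all distributions with a given support size. We know of no earlier characterization of the low-dimensional optimum on arbitrary graphs of bounded degree.

The first three theorems are asymptotic. They need a window longer than $d^2$, which is outside the usual experimental settings, and Theorem~\ref{bounded} is informative only when $dt\log\Delta$ is small compared with $\log n$. The interpolation above shows that the window must grow at least logarithmically with $d$. We have not determined the correct dependence, nor whether $\xi(n)$ is needed for unbounded vectors. All four theorems concern the full softmax objective on undirected graphs, and they do not say which embedding stochastic gradient descent will find.

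\end{document}
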